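# Nearest Neighbour Moving Target Monte Carlo Tempers Its Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving Target Monte Carlo (MTMC) with the nearest neighbour approximation runs the Metropolis algorithm on an interpolant of the target density $p$, and evaluates $p$ only at accepted points. We ask which distribution it samples before it has converged. We give the exact answer on the $d$-dimensional torus, for Gaussian proposals of size $h\to0$. For $d\le2$ the chain reaches $p$ in order $h^{-2}$ iterations. For $d\ge3$ it first settles at the tempered density proportional to $p^{\kappa_d}$. The exponent $\kappa_d\in(0,1)$ does not depend on $p$ and is asymptotic to $(2\pi d)^{-1/2}(4/5)^{(d+1)/2}$. After $th^{-d}$ iterations the law of the chain is an explicit density $\mu_t$, determined by random interlacements, which moves from the tempered density to $p$. The mixing time is therefore of order $h^{-d}$, and we identify its constant. A reweighting that needs no further evaluations is consistent as soon as the run is much longer than $h^{-2}$.

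**Contents.** 1 Introduction · 2 Random Walks · 3 Moving Target Monte Carlo · 4 Proof of Convergence · 5 Rate of Convergence · 6 Discussion

## 1 Introduction

Suppose that we wish to sample from a density $p$ that is expensive to evaluate. The MTMC algorithm of Ying, Mao and Mosegaard [1] replaces $p$ in the Metropolis acceptance ratio by an approximation $a_n$. It evaluates $p$ when a candidate is accepted, and uses that value to update $a_n$. Their worked example takes $a_n$ constant on the Voronoi cells of the accepted points, as in Sambridge [2].

Adapting the coupling of Roberts and Rosenthal [3], the authors of [1] prove ergodicity under conditions that include $a_n\to p$. They discuss the rate through two separate errors: the mixing error of a chain with $a_n$ frozen, and the distance from $a_n$ to $p$. For a related algorithm based on local polynomials, Conrad et al. [4] prove ergodicity, and Davis et al. [5] obtain a mean square error $O(N^{-1}\log^3N)$ for all sufficiently large $N$. That algorithm chooses its evaluation points by a separate design rule. Sherlock et al. [6] use nearest neighbours together with a second, exact acceptance step. A survey is given in [7]. To our knowledge, no earlier work identifies the law of such a chain while its approximation is still being learned.

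This question has a special form for MTMC, because the evaluation points are the path of the chain itself. A candidate is judged by a point that the chain has visited, often the current one. The resulting error is small, but it is correlated with the proposed step. We show that it multiplies the drift by a factor $\kappa(u)$, where $u$ is the local density of earlier samples. In dimensions one and two the factor is $1$, because random walk is recurrent. In higher dimensions it is strictly less than $1$.

The drift determines where samples accumulate, and the samples in turn change the drift. This feedback can be solved exactly. There is an increasing function $G$, depending only on $d$, such that the first $th^{-d}$ samples have limiting density proportional to $G(\lambda_tp)$, where the number $\lambda_t$ is fixed by normalisation. The bias persists long after $a_n$ has become uniformly close to $p$.

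Section 2 recalls the small-step limit of the Metropolis algorithm and introduces random interlacements. Section 3 describes the chain and constructs its moving target. Subsection 4.1 compares the chain with a free random walk, and Subsection 4.2 states and proves the main result, Theorem 4.5. Section 5 derives the mixing time, the dependence on dimension and the reweighting.

## 2 Random Walks

### 2.1 Random Walk Metropolis with Small Steps

The state space is the torus $\mathcal H=\mathbb R^d/\mathbb Z^d$. The target is a probability density $p=e^{-U}$ with $U\in C^2(\mathcal H)$, and $L=\sup|\nabla U|$. From $x$ we propose $x+h\xi$, where $\xi$ has the standard Gaussian density $q$ on $\mathbb R^d$.

The *Langevin diffusion* for a positive density $\mu$ is
$$dY_s=\tfrac12\nabla\log\mu(Y_s)\,ds+d\beta_s,$$
where $\beta$ is Brownian motion. When $\nabla\log\mu$ is Lipschitz, its martingale problem is well posed. On $\mathcal H$ it then converges to $\mu$ in total variation, uniformly in the starting point. Gelfand and Mitter [8] showed that the exact Metropolis chain, with $h^{-2}$ iterations per unit time, converges to the Langevin diffusion for $p$.

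*Notation.* We write $\mathcal L(X)$ for the law of $X$, $\|\cdot\|$ for total variation distance, and $B_R$ for the closed ball of radius $R$ about $0$. The heat semigroup on $\mathcal H$ with variance $s$ is $P_s$, and its kernel is $g_s$. Thus $\|\nabla P_sf\|_\infty\le s^{-1/2}\|f\|_\infty$, and $g_s\le Cs^{-d/2}$ for $s\le2$. Constants $C$ depend only on $d$ and $U$.

### 2.2 Random Interlacements

Let $W_j$ be the sum of the first $j$ terms of a sequence of independent standard Gaussian vectors, and let $T=\{W_1,W_2,\dots\}$. For a bounded Borel set $A\subset\mathbb R^d$, put
$$\theta(A)=\mathbb P(T\cap A=\emptyset),\qquad \operatorname{cap}(A)=\int_A\theta(A-w)\,dw.$$
If $d\le2$, then $T$ is almost surely dense. If $d\ge3$, the walk is transient. In that case $\theta(A)>0$, and $\operatorname{cap}(A)>0$ whenever $A$ has positive volume.

Let $d\ge3$. The *random interlacement* $I_u$ at level $u\in[0,\infty)$ is the locally finite random set with
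$$\mathbb P(I_u\cap A=\emptyset)=e^{-u\operatorname{cap}(A)}.\tag{2.1}$$
It is the Gaussian-step version of Sznitman's model [9]. Windisch [10] showed that the lattice model describes the local trace of simple random walk on a large torus.

For completeness we construct $I_u$. Let $\nu$ be the shift-invariant measure on two-sided Gaussian walks $(Z_j)_{j\in\mathbb Z}$ under which $Z_0$ is distributed as Lebesgue measure. Restrict $u\nu$ to paths that are closest to the origin at time $0$. Take a Poisson process of paths with this intensity, and let $I_u$ be the union of their ranges. Decompose the paths that hit $A$ by their first hitting time, and shift that time to $0$. Their total intensity is then seen to be
$$u\,\nu(Z_0\in A,\ Z_j\notin A\text{ for all }j<0)=u\operatorname{cap}(A).$$
This proves (2.1).

Avoidance probabilities determine the law of a random closed set, so the law of $I_u$ is invariant under isometries. We set $I_\infty=\mathbb R^d$ in every dimension. The objects $\xi$, $T$ and $I_u$ are always independent.

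## 3 Moving Target Monte Carlo

### 3.1 Description of the Method

The initial point $X_0$ is arbitrary and may depend on $h$. Let $S_n=\{X_0,\dots,X_n\}$ and $S_{-1}=\emptyset$. Let $a_n(y)$ be the value of $p$ at the point of $S_n$ nearest to $y$. One iteration is as follows.

1. Draw $\xi_{n+1}\sim q$ and propose $X^*=X_n+h\xi_{n+1}$.
2. With probability $\min\{1,a_n(X^*)/p(X_n)\}$, set $X_{n+1}=X^*$ and evaluate $p(X^*)$.
3. Otherwise set $X_{n+1}=X_n$.

We write $\mathcal F_n$ for the history up to time $n$. The earlier samples, seen from the current one at scale $h$, form the set
$$\omega_n=\{w\in\mathbb R^d:X_n+hw\in S_{n-1}\}.$$
For a closed set $\omega\subset\mathbb R^d$, let $\pi(\omega,y)$ be the point of $\omega\cup\{0\}$ nearest to $y$. It is a subgradient at $y$ of the convex function
$$\Phi_\omega(y)=\max_{w\in\omega\cup\{0\}}\big(y\cdot w-\tfrac12|w|^2\big)=\tfrac12|y|^2-\tfrac12\operatorname{dist}(y,\omega\cup\{0\})^2.$$
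Hence it is unique, and equal to $\nabla\Phi_\omega(y)$, for almost every $y$. Clearly $|\pi(\omega,y)|\le2|y|$.

Let $r_n(y)$ be the probability of rejection given $\mathcal F_n$ and $\xi_{n+1}=y$. Then
$$0\le r_n(y)\le2Lh|y|,\qquad r_n(y)=h\big(\nabla U(X_n)\cdot\pi(\omega_n,y)\big)_++O(h^2|y|^2).\tag{3.1}$$
The first bound holds because the nearest sample lies within $2h|y|$ of $X_n$. For $|y|<1/(2h)$ that sample is $X_n+h\pi(\omega_n,y)$, and Taylor's formula gives the expansion. For larger $|y|$, both terms are already $O(h^2|y|^2)$.

For bounded $f$ we have
$$\mathbb E[f(X_{n+1})\mid\mathcal F_n]=P_{h^2}f(X_n)-\int r_n(y)\big(f(X_n+hy)-f(X_n)\big)q(y)\,dy.\tag{3.2}$$
For $f\in C^3(\mathcal H)$ it follows that, uniformly in $n$ and in the history,
$$\mathbb E[f(X_{n+1})-f(X_n)\mid\mathcal F_n]=h^2\big(\tfrac12\Delta f(X_n)-J_f(X_n,\omega_n)\big)+O(h^3),\tag{3.3}$$
where
$$J_f(x,\omega)=\int\big(y\cdot\nabla f(x)\big)\big(\nabla U(x)\cdot\pi(\omega,y)\big)_+\,q(y)\,dy.$$

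### 3.2 The Moving Target

Let $d\ge3$.

**Definition 3.1.** For $u\in[0,\infty]$, the *response* at level $u$ is
$$\kappa(u)=\frac1d\,\mathbb E\big[\xi\cdot\pi(T\cup I_u,\xi)\big].$$
We write $\kappa_d=\kappa(0)$. Note that $\kappa(\infty)=1$.

The law of the pair $(\xi,\pi)$ is invariant under orthogonal maps. Invariance under $-\mathrm{Id}$ allows us to replace the positive part in $J_f$ by half of its argument. Invariance under rotations gives $\mathbb E[\xi\pi^{\mathsf T}]=\kappa(u)\mathrm{Id}$. Therefore
$$\mathbb E\,J_f(x,T\cup I_u)=\tfrac12\kappa(u)\,\nabla U(x)\cdot\nabla f(x).\tag{3.4}$$

**Lemma 3.2.** The function $\kappa$ is Lipschitz and strictly increasing on $[0,\infty)$, with limit $1$ at infinity. Moreover $0<\kappa_d<1$.

*Proof.* Since $|\xi-\pi|\le|\xi|$, we have $\xi\cdot\pi\ge|\pi|^2/2$. The point $\pi$ is nonzero with positive probability, so $\kappa_d>0$.

Translate the picture by $-\xi$. The set $T\cup\{0\}$ becomes the trace of a Gaussian walk with first step $-\xi$, which we again call $W$. The interlacement becomes a copy of $I_u$ independent of $W$. If $Z$ is the point of their union nearest to the origin, then $1-\kappa(u)=\mathbb E[W_1\cdot Z]/d$. The event $\{Z\in I_u\}$ contributes zero, by the symmetry $I_u\mapsto-I_u$. Let $\tau\ge1$ be the time at which $|W_j|$ is smallest. Then
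$$1-\kappa(u)=\frac1d\,\mathbb E\Big[W_1\cdot W_\tau\;e^{-u\operatorname{cap}(B_{|W_\tau|})}\Big].\tag{3.5}$$

**Claim.** $\mathbb E[W_1\cdot W_\tau\mid\tau,W_\tau]\ge0$, with strict inequality on $\{\tau=1\}$.

The case $\tau=1$ is clear. Given $\tau=k\ge2$ and $W_k=y$, the density of $W_1$ is proportional to $q(x)1_{\{|x|>|y|\}}f_{k-1}(x)$, where
$$f_1(x)=q(x-y),\qquad f_{j+1}(x)=\int_{|z|>|y|}q(x-z)f_j(z)\,dz.$$
Let $\bar x$ be the reflection of $x$ in $y^\perp$. For $x\cdot y>0$ we have $f_1(x)\ge f_1(\bar x)$, and
$$f_{j+1}(x)-f_{j+1}(\bar x)=\int_{|z|>|y|,\ z\cdot y>0}\big(q(x-z)-q(x-\bar z)\big)\big(f_j(z)-f_j(\bar z)\big)\,dz.$$
By induction, $f_j(x)\ge f_j(\bar x)$ whenever $x\cdot y>0$. This proves the claim.

Thus $1-\kappa(u)=\int e^{-u\operatorname{cap}(B_r)}\sigma(dr)$ for a finite, nonzero, positive measure $\sigma$ on $(0,\infty)$. This expression is positive and decreases strictly to zero. By (3.5), its derivative is bounded by $C\,\mathbb E|W_1|^{d+2}$. $\square$

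**Definition 3.3.** Put $\Gamma(u)=\int_0^u\kappa(v)\,dv$, and let $G$ solve
$$\lambda G'(\lambda)=\Gamma(G(\lambda)),\qquad G(1)=1.$$
Since $\kappa_d\le\Gamma(u)/u\le1$, the function $G$ is an increasing bijection of $(0,\infty)$. For $0<t<\infty$, choose $\lambda_t$ so that $\int_{\mathcal H}G(\lambda_tp)=t$, and define
$$\rho_t=G(\lambda_tp),\qquad \mu_t=\frac{\Gamma(\rho_t)}{\int_{\mathcal H}\Gamma(\rho_t)},\qquad\bar\mu_t=\frac{\rho_t}{t}.$$
At the endpoints, set $\rho_0=0$, $\rho_\infty=\infty$ and
$$\mu_0=\bar\mu_0=\frac{p^{\kappa_d}}{\int_{\mathcal H}p^{\kappa_d}},\qquad\mu_\infty=\bar\mu_\infty=p.$$
We call $\mu_t$ the *moving target*.

Differentiation gives
$$\nabla\rho_t=-\Gamma(\rho_t)\nabla U,\qquad\nabla\log\mu_t=-\kappa(\rho_t)\nabla U,\qquad\partial_t\rho_t=\mu_t.\tag{3.6}$$
The middle identity also holds at $t=0$ and $t=\infty$.

## 4 Proof of Convergence

### 4.1 The Comparison Method

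The chain can be expected to follow a free walk exactly for only about $h^{-1}$ steps. Its endpoint, however, stays close in law to that of a free walk for a small multiple of $h^{-2}$ steps, whatever the history.

**Lemma 4.1.** For $k\ge0$, $j\ge1$ and bounded measurable $f$, which may depend on $\mathcal F_k$,
$$\big|\mathbb E[f(X_{k+j})\mid\mathcal F_k]-P_{jh^2}f(X_k)\big|\le Ch\sqrt j\,\|f\|_\infty.$$

*Proof.* Put $f_i=P_{ih^2}f$ and write
$$f(X_{k+j})-f_j(X_k)=\sum_{i=0}^{j-1}\big(f_i(X_{k+j-i})-P_{h^2}f_i(X_{k+j-i-1})\big).$$
By (3.1) and (3.2), the conditional mean of the term $i=0$ is at most $Ch\|f\|_\infty$ in absolute value. For $i\ge1$ the bound is $Ch^2\|\nabla f_i\|_\infty\le Chi^{-1/2}\|f\|_\infty$. Summing gives the result. $\square$

*Notation.* For $h^2\le\epsilon\le1$, let $M=\lceil\epsilon h^{-2}\rceil$ and $g=g_{Mh^2}$. For bounded Borel $A\subset\mathbb R^d$, put
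$$V_k^A(z)=1\{S_k\cap(z+hA)=\emptyset\},\qquad z\in\mathcal H.$$
In particular $V^A_{n-1}(X_n)=1\{\omega_n\cap A=\emptyset\}$. Let $\mathcal A$ be the family of finite unions of half-open dyadic cubes, including the empty set.

**Lemma 4.2.** Let $d\ge3$, $n=k+M$ and $1\le m\le M$. Then
$$\mathbb P\big(\operatorname{dist}(X_i,X_n)\le Rh\text{ for some }i\in[k,n-m]\ \big|\ \mathcal F_k\big)\le C\big(R^dm^{1-d/2}+\sqrt\epsilon\big).$$

*Proof.* Take $j\in\{m,2m,4m,\dots\}$ with $j\le M$. Consider the balls of radius $Rh$ about the points $X_i$ with $i\ge k$ and $j\le n-i<2j$. Their union is $\mathcal F_{n-j}$-measurable and has volume at most $Cj(Rh)^d$. By Lemma 4.1, the conditional probability that it contains $X_n$ is at most $CR^dj^{1-d/2}+Ch\sqrt j$. Both terms form geometric series in $j$, and summing them gives the bound. $\square$

The chain therefore sees only its recent past and its distant past. The next lemma shows that these two are almost independent.

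**Lemma 4.3.** Fix $\epsilon$ and a bounded Borel set $A$. If $d\le2$, assume that $A\in\mathcal A$. For measurable $\varphi$ with $|\varphi|\le1$, and $n=k+M$,
$$\Big|\mathbb E\big[\varphi(X_n)V^A_{n-1}(X_n)\mid\mathcal F_k\big]-\theta(A)\int\varphi(z)V_k^A(z)g(z-X_k)\,dz\Big|\le C\sqrt\epsilon+o(1).$$
Here $o(1)$ is deterministic and tends to zero with $h$, uniformly in $k$ and $\varphi$.

*Proof.* Choose $R$ with $A\subset B_R$, and fix $m$. Put $W_j=-(\xi_n+\dots+\xi_{n-j+1})$ for $j\le m$. This is a Gaussian walk independent of $\mathcal F_{n-m}$.

With conditional probability $1-o(1)$, the last $m$ proposals are accepted and $\max_{j\le m}|W_j|+R<1/h$. On that event $X_n$ equals $Z:=X_{n-m}-hW_m$, and $X_{n-j}\in X_n+hA$ if and only if $W_j\in A$.

Let $d\ge3$. By Lemma 4.2,
$$\varphi(X_n)V_{n-1}^A(X_n)=\varphi(Z)V_k^A(Z)\,1\{W_1,\dots,W_m\notin A\}$$
outside an event of conditional probability $C(R^dm^{1-d/2}+\sqrt\epsilon)+o(1)$.

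Given $\mathcal F_k$ and $W$, Lemma 4.1 shows that the law of $Z$ is within $C\sqrt\epsilon$ of $g_{(M-m)h^2}(\cdot-X_k+hW_m)$. The total variation distance from this density to $g(\cdot-X_k)$ has mean $o(1)$, because $M\to\infty$ with $m$ fixed. Finally,
$$|\mathbb P(W_1,\dots,W_m\notin A)-\theta(A)|\le CR^dm^{1-d/2}.$$
Let $h\to0$ and then $m\to\infty$.

Let $d\le2$. For $A=\emptyset$ the statement is Lemma 4.1. Otherwise $\theta(A)=0$, and the conditional expectation is at most $\mathbb P(W_1,\dots,W_m\notin A)+o(1)$ in absolute value. This probability tends to zero as $m\to\infty$. $\square$

It is enough to study avoidance events, because they determine the drift.

**Lemma 4.4.** Let $f\in C^3(\mathcal H)$. Uniformly in $x$ and in the closed set $\omega$, the function $J_f(x,\omega)$ is a limit of finite sums $\sum_i\psi_i(x)1\{\omega\cap A_i=\emptyset\}$, with $\psi_i$ Lipschitz and $A_i\in\mathcal A$.

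*Proof.* Let $[\omega]_j$ be the set of centres of those dyadic cubes of side $2^{-j}$ in $[-j,j)^d$ that meet $\omega$. Then $J_f(x,[\omega]_j)$ is a polynomial in finitely many avoidance indicators, with coefficients that are Lipschitz in $x$. It therefore has the required form. It remains to prove that
$$\sup_\omega\int|y|\,\big|\pi([\omega]_j,y)-\pi(\omega,y)\big|\,q(y)\,dy\to0.$$

Take any sequence of closed sets $\omega^j$. The convex functions $\Phi_{\omega^j}$ and $\Phi_{[\omega^j]_j}$ lie between $0$ and $|y|^2/2$, and their difference tends to zero locally uniformly. Every subsequence thus has a further subsequence along which both converge to one convex function. Their gradients then converge almost everywhere to its gradient [11, Theorems 10.9, 24.5 and 25.5]. Since $|\pi|\le2|y|$, dominated convergence finishes the proof. $\square$

### 4.2 The Proof

We begin with the idea. Suppose that the samples near $x$ have density $h^{-d}\rho(x)$. At scale $h$, the chain should see its recent trace $T$ together with an interlacement at level $\rho(x)$. By (3.4), its drift is then $-\frac12\kappa(\rho)\nabla U$.

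The chain equilibrates in order $h^{-2}$ steps, while $\rho$ changes over $h^{-d}$ steps. Its current law $\mu=\partial_t\rho$ should therefore satisfy $\nabla\mu=-\kappa(\rho)\mu\nabla U$. Both sides are time derivatives, and integration gives $\nabla\rho=-\Gamma(\rho)\nabla U$. This is the first identity of (3.6).

**Theorem 4.5.** Let $d\ge3$. Let $h\to0$ and $N=N(h)$, with
$$Nh^2\to\infty,\qquad Nh^d\to t\in[0,\infty].$$
Then the following hold, for any initial points.

1. $\|\mathcal L(X_N)-\mu_t\|\to0$.
2. The process $(X_{N+\lfloor sh^{-2}\rfloor})_{s\ge0}$ converges weakly in Skorokhod space to the stationary Langevin diffusion for $\mu_t$.
3. For every continuous $f$, the average $\frac1N\sum_{n<N}f(X_n)$ converges in probability to $\int f\bar\mu_t$.

If $d\le2$ and $Nh^2\to\infty$, the same statements hold with $p$ in place of $\mu_t$ and $\bar\mu_t$.

*Remark.* By statement 3, the set $S_N$ becomes dense. Hence $\sup|a_N-p|\to0$ in probability, even when $t=0$. A Metropolis chain with $a_N$ frozen would thus have an asymptotically correct stationary law. The bias in Theorem 4.5 is caused by the updating itself.

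We first identify the occupation measure, following the replacement, compactness and uniqueness scheme used for hydrodynamic limits [12]. The diffusion limit is derived afterwards.

Until the end of Proposition 4.8, let $d\ge3$ and $Nh^d\to t\in(0,\infty)$. Define
$$\eta_h=h^d\sum_{k<N}\delta_{X_k},\qquad\dot\ell_k=h^dg(\cdot-X_k),\qquad\ell_k=\sum_{i<k}\dot\ell_i.$$
Thus $\ell_N=P_{Mh^2}\eta_h$. We write $Y\approx Y'$ if
$$\lim_{\epsilon\to0}\limsup_{h\to0}\mathbb E|Y-Y'|=0.$$

Let $\mathcal C_\Lambda$ be the set of arrays $\varphi=(\varphi_k)_{0\le k\le N}$ of functions on $\mathcal H$ that satisfy
$$|\varphi_k|\le1,\qquad|\varphi_k(z)-\varphi_l(z')|\le\Lambda\big(h^d|k-l|+\operatorname{dist}(z,z')\big).$$
For such an array, put
$$D^A(\varphi)=h^d\sum_{k<N}\varphi_k(X_k)V^A_{k-1}(X_k)-\theta(A)\sum_{k<N}\int\varphi_kV_k^A\,\dot\ell_k\,dz.$$

**Lemma 4.6.** For every $\epsilon$, every $\Lambda$ and every bounded Borel set $A$,
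$$\limsup_{h\to0}\ \mathbb E\sup_{\varphi\in\mathcal C_\Lambda}|D^A(\varphi)|\le Ct\sqrt\epsilon.$$

*Proof.* First let $\varphi$ be deterministic, and put $Y_k=\varphi_k(X_{k+M})V^A_{k+M-1}(X_{k+M})$. The first sum in $D^A(\varphi)$ differs from $h^d\sum_{k<N}Y_k$ by at most $(2+\Lambda Nh^d)Mh^d$, which tends to zero.

The variables $Y_k-\mathbb E[Y_k\mid\mathcal F_k]$ are bounded by $2$. They are orthogonal when their indices differ by at least $M$. Their sum, multiplied by $h^d$, therefore has second moment at most $8h^{2d}NM\to0$. Lemma 4.3 now gives
$$|D^A(\varphi)|\le Ct\sqrt\epsilon+Z_\varphi,\qquad\text{where }Z_\varphi\ge0\text{ and }\mathbb EZ_\varphi\to0.$$

For $\delta>0$, the set $\mathcal C_\Lambda$ has a $\delta$-net in the supremum norm whose size is bounded independently of $h$. Moreover $|D^A(\varphi)-D^A(\varphi')|\le2Nh^d\|\varphi-\varphi'\|_\infty$. Take the maximum over the net, let $h\to0$, and then let $\delta\to0$. $\square$

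*Remark.* The supremum allows test arrays that depend on the future of the chain. The bound does not involve $\Lambda$, so $\Lambda$ may depend on $\epsilon$. We use both facts below.

We also need a standard uniqueness statement. Its proof uses the logarithmic estimate behind the comparison principle in [13, Chapter 10].

**Lemma 4.7.** Let $b$ be a bounded measurable vector field, and let $w\in L^1(\mathcal H)$ have integral zero. If $\int w(\Delta f-b\cdot\nabla f)=0$ for all smooth $f$, then $w=0$.

*Proof.* We have $-\Delta w=\operatorname{div}(wb)$. Hence $w=\sum_i\partial_i\gamma*(wb_i)$, where $\gamma$ is the Green function of the torus. Since $\nabla\gamma\in L^s$ for $s<d/(d-1)$, finitely many applications of Young's inequality give $w\in L^2$. Fourier series then give $w\in H^1$.

Test the equation against $w_+/(w_++\delta)$. For $v_\delta=\log(1+w_+/\delta)$ this yields $\int|\nabla v_\delta|^2\le\|b\|_\infty\int|\nabla v_\delta|$, so $\|\nabla v_\delta\|_2\le\|b\|_\infty$. Every $v_\delta$ vanishes on $\{w\le0\}$, which has positive measure. By Poincaré's inequality, $\|v_\delta\|_2$ stays bounded as $\delta\to0$. Hence $w_+=0$, and so $w=0$. $\square$

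**Proposition 4.8.** The measure $\eta_h$ converges weakly in probability to $\rho_t\,dz$. For $A\in\mathcal A$ and continuous $\psi$,
$$\int\psi V^A_{N-1}\,dz\to\int\psi\,e^{-\operatorname{cap}(A)\rho_t}\,dz\qquad\text{in probability}.$$

*Proof.* Fix $A\in\mathcal A$ and a Lipschitz function $\psi$ with $|\psi|\le1$. Write $c=\operatorname{cap}(A)$ and $V_k=V_k^A$.

**Claim 1.**
$$\int\psi V_{N-1}\approx\int\psi e^{-c\ell_N},\tag{4.1}$$
$$h^d\sum_{k<N}\psi(X_k)1\{\omega_k\cap A=\emptyset\}\approx\int\psi(z)\int_0^{\ell_N(z)}\theta(A)e^{-cu}\,du\,dz.\tag{4.2}$$

For $A=\emptyset$, (4.1) is trivial and (4.2) follows from Lemma 4.6. Otherwise $c>0$. We have
$$V_{k-1}(z)-V_k(z)=V_{k-1}(z)1\{X_k\in z+hA\}.$$
For small $h$, the substitution $z=X_k-hw$ gives
$$\int\varphi_k(V_{k-1}-V_k)\,dz=h^d\int_A\varphi_k(X_k-hw)V_{k-1}^{A-w}(X_k)\,dw.$$
Sum over $k$. For each $w$, apply Lemma 4.6 to the set $A-w$ and the array $\varphi_k(\cdot-hw)$. The errors are uniformly bounded, so the reverse Fatou lemma allows integration over $w$.

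Next use $V_k^{A-w}(z)=V_k(z-hw)$, together with $\dot\ell_k(z+hw)=\dot\ell_k(z)+O(h^{d+1})$ for fixed $\epsilon$. Since $\int_A\theta(A-w)\,dw=c$, we obtain
$$\sum_{k<N}\int\varphi_k(V_{k-1}-V_k)\approx c\sum_{k<N}\int\varphi_kV_k\,\dot\ell_k.\tag{4.3}$$
This holds for any random $\varphi\in\mathcal C_\Lambda$, provided that $\Lambda$ is deterministic and independent of $h$.

Choose $\varphi_k=\psi e^{-c(\ell_N-\ell_k)}$. This array lies in $\mathcal C_\Lambda$ for such a $\Lambda$, and $\varphi_{k+1}-\varphi_k=c\varphi_k\dot\ell_k+O(h^{2d})$ for fixed $\epsilon$. Summation by parts, with $V_{-1}=1$, gives
$$\int\psi\big(V_{N-1}-e^{-c\ell_N}\big)=\sum_{k<N}\int\big[(\varphi_{k+1}-\varphi_k)V_k-\varphi_k(V_{k-1}-V_k)\big]\approx0.$$
This is (4.1). The choice $\varphi_k=\psi$ in (4.3) now gives
$$\sum_{k<N}\int\psi V_k\,\dot\ell_k\approx\frac1c\int\psi(1-V_{N-1})\approx\int\psi\,\frac{1-e^{-c\ell_N}}c.$$
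One more application of Lemma 4.6 proves (4.2).

**Claim 2.** For $f\in C^3(\mathcal H)$,
$$\int\Delta f\,d\eta_h\approx\int\Gamma(\ell_N)\,\nabla U\cdot\nabla f\,dz.\tag{4.4}$$

The integrand $\theta(A)e^{-cu}$ in (4.2) is the probability that $T\cup I_u$ avoids $A$. Hence Lemma 4.4 and (3.4) give
$$h^d\sum_{k<N}J_f(X_k,\omega_k)\approx\int\!\!\int_0^{\ell_N(z)}\mathbb EJ_f(z,T\cup I_u)\,du\,dz=\frac12\int\Gamma(\ell_N)\nabla U\cdot\nabla f.$$
Now sum (3.3) over $n<N$ and multiply by $h^{d-2}$. The boundary term $h^{d-2}(f(X_N)-f(X_0))$ tends to zero, and the remainder is $O(h)$. The martingale term has variance $O(h^{2d-4}Nh^2)=O(h^{d-2})$. Thus
$$\frac12\int\Delta f\,d\eta_h-h^d\sum_{k<N}J_f(X_k,\omega_k)\to0\quad\text{in }L^1,$$
which proves the claim.

We can now identify the limit. The measures $\eta_h$ have bounded mass on a compact space, so their laws are tight. Let $\eta$ be a subsequential limit in law. Its mass is $t$.

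Apply Lemma 4.6 with $A=\emptyset$ and with arrays that are constant in $k$. Pass to the limit in $h$, and then let $\Lambda\to\infty$ by monotone convergence. This gives
$$\mathbb E\,|\eta-P_\epsilon\eta|(\mathcal H)\le Ct\sqrt\epsilon.$$
Consequently $\eta$ almost surely has a density $\rho$, and $\mathbb E\|P_\epsilon\rho-\rho\|_1\to0$.

The function $\Gamma$ is Lipschitz, so we may let $h\to0$ and then $\epsilon\to0$ in (4.4). Using a countable dense set of test functions, we find that almost surely
$$\int\big(\rho\,\Delta f-\Gamma(\rho)\nabla U\cdot\nabla f\big)=0\qquad\text{for all }f\in C^3(\mathcal H).$$
By (3.6), $\rho_t$ solves the same equation, and it has the same mass. Apply Lemma 4.7 with
$$w=\rho-\rho_t,\qquad b=\frac{\Gamma(\rho)-\Gamma(\rho_t)}{\rho-\rho_t}\,\nabla U,$$
where $b=0$ on $\{w=0\}$. It gives $\rho=\rho_t$.

The first assertion follows. The second follows from (4.1) and the density of Lipschitz functions. $\square$

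For $d\le2$ we adopt the convention $t=\infty$, $\rho_t=\infty$ and $\mu_t=p$, and we drop every condition on $Nh^d$. Identity (3.4) remains true for $u=\infty$.

**Proposition 4.9.** Suppose that $Nh^d\to t\in[0,\infty]$ and that $\mathcal L(X_N)$ converges weakly. Then $(X_{N+\lfloor sh^{-2}\rfloor})_{s\ge0}$ converges weakly to the Langevin diffusion for $\mu_t$, started from the limit law.

*Proof.* For $A\in\mathcal A$, put
$$v^A(z)=\mathbb P\big((T\cup I_{\rho_t(z)})\cap A=\emptyset\big).$$
For every sequence $k=k(h)$ with $kh^d\to t$, we have
$$\theta(A)\int\psi V_k^A\to\int\psi\,v^A\quad\text{in probability, for all continuous }\psi.\tag{4.5}$$
This is trivial for $A=\emptyset$. For nonempty $A$ there are four cases.

- If $0<t<\infty$, it is Proposition 4.8.
- If $t=0$, use $\int(1-V_k^A)\le(k+1)h^d\operatorname{vol}(A)$.
- If $t=\infty$ and $d\ge3$, use Proposition 4.8 at a finite time $t'$. The function $V_k^A$ decreases in $k$, and $\min\rho_{t'}\to\infty$ as $t'\to\infty$.
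- If $d\le2$, both sides vanish.

The convergence is uniform over compact sets of functions $\psi$.

Let $F(x,\omega)=\psi(x)1\{\omega\cap A=\emptyset\}$, with $\psi$ continuous and $|\psi|\le1$. Put
$$\bar F(x)=\mathbb EF(x,T\cup I_{\rho_t(x)})=\psi(x)v^A(x).$$
For fixed $\epsilon$, the functions $\psi\,g(\cdot-x)$ lie in a compact subset of $C(\mathcal H)$. Combining Lemma 4.3, (4.5) and Lemma 4.1 therefore gives
$$\limsup_{h\to0}\mathbb E\Big|\mathbb E\big[F(X_{k+M},\omega_{k+M})-\bar F(X_{k+M})\mid\mathcal F_k\big]\Big|\le C\sqrt\epsilon.$$

Fix $s_1<s_2$ and put $k_i=N+\lfloor s_ih^{-2}\rfloor$. The last bound holds along every sequence $k\in[k_1,k_2]$, and hence uniformly on this interval. Sum it over $k$, and bound the first $M$ terms of the following sum trivially. Letting $\epsilon\to0$, we get
$$\mathbb E\Big|\mathbb E\Big[h^2\sum_{k_1\le n<k_2}\big(F(X_n,\omega_n)-\bar F(X_n)\big)\,\Big|\,\mathcal F_{k_1}\Big]\Big|\to0.\tag{4.6}$$
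By Lemma 4.4 this extends to $F=J_f$. In that case (3.4) and (3.6) give $\bar F=-\frac12\nabla\log\mu_t\cdot\nabla f$.

For tightness, apply (3.3) to $f$ and $f^2$. This gives $\mathbb E(f(X_{\tau+j})-f(X_\tau))^2=O(jh^2)$, uniformly over bounded stopping times $\tau$. Taking for $f$ the coordinates of a smooth embedding of $\mathcal H$ verifies Aldous's criterion. The largest jump on a bounded time interval tends to zero in probability, so all limit points are continuous.

By (3.3) and (4.6), every limit point solves the martingale problem for $\frac12(\Delta+\nabla\log\mu_t\cdot\nabla)$. Its drift is Lipschitz by Lemma 3.2, so the solution is unique. $\square$

*Proof of Theorem 4.5.* Fix $s>0$. Apply Proposition 4.9, along subsequences, from time $N-\lfloor sh^{-2}\rfloor$. It shows that every weak limit point of $\mathcal L(X_N)$ is the law at time $s$ of the Langevin diffusion for $\mu_t$, for some initial law. Letting $s\to\infty$ shows that $\mathcal L(X_N)\to\mu_t$ weakly. Proposition 4.9 then gives statement 2.

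The same weak convergence holds at time $N-M$. Hence $P_{Mh^2}\mathcal L(X_{N-M})\to P_\epsilon\mu_t$ in total variation. By Lemma 4.1,
$$\limsup_{h\to0}\|\mathcal L(X_N)-\mu_t\|\le C\sqrt\epsilon+\|P_\epsilon\mu_t-\mu_t\|.$$
Letting $\epsilon\to0$ proves statement 1.

For $0<t<\infty$, statement 3 is contained in Proposition 4.8. For $t\in\{0,\infty\}$, fix $\delta>0$ and cut $[\delta N,N]$ into blocks of length $\lfloor sh^{-2}\rfloor$, leaving a negligible remainder. Statement 2 applies, with the same $t$, along every sequence of starting times in this interval. So the mean absolute error of a block average converges, uniformly over the blocks, to
$$\mathbb E\Big|\frac1s\int_0^sf(Y_r)\,dr-\int f\mu_t\Big|,$$
where $Y$ is the stationary diffusion. This tends to zero as $s\to\infty$, by the ergodic theorem. Finally let $\delta\to0$. $\square$

## 5 Rate of Convergence

### 5.1 The Mixing Time

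Define
$$N_\delta(h)=\sup\{n:\|\mathcal L(X_n)-p\|>\delta\},\qquad e(t)=\|\mu_t-p\|.$$

**Theorem 5.1.** If $d\le2$, then $N_\delta(h)=O(h^{-2})$ for every $\delta>0$. If $d\ge3$ and $p$ is not constant, then $e$ is continuous and strictly decreasing on $[0,\infty]$, and
$$\lim_{h\to0}h^dN_\delta(h)=e^{-1}(\delta)\in(0,\infty)\qquad\text{for }0<\delta<e(0).$$

*Proof.* If the first assertion failed, there would be a sequence with $nh^2\to\infty$ along which the distance exceeds $\delta$. This contradicts Theorem 4.5.

Let $d\ge3$. The density $\mu_t$ is a function of $p$, with
$$\frac{d\log\mu_t}{d\log p}=\kappa(\rho_t).$$
This derivative is continuous and strictly increasing in $t\in[0,\infty]$. Hence $e$ is continuous, and $\mu_t/\mu_s$ is a strictly increasing function of $p$ whenever $s<t\le\infty$. In particular $e(t)>0=e(\infty)$ for finite $t$.

For $s<t<\infty$, the set $E=\{p>\mu_t\}$ is a nontrivial upper level set of $p$. It follows that $\mu_s(E)<\mu_t(E)$, and so
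$$e(s)\ge p(E)-\mu_s(E)>p(E)-\mu_t(E)=e(t).$$

If $0<t<e^{-1}(\delta)$, Theorem 4.5 gives $N_\delta(h)\ge\lfloor th^{-d}\rfloor$ for small $h$. Now let $t>e^{-1}(\delta)$. Every sequence $n\ge th^{-d}$ has a subsequence along which the distance tends to $e(t')<\delta$, for some $t'\in[t,\infty]$. Hence $N_\delta(h)\le th^{-d}$ for small $h$. $\square$

*Remark.* By (3.1), only a fraction $O(h)$ of the proposals is rejected. For $d\ge3$ the algorithm therefore uses order $h^{-d}$ evaluations of $p$ before it mixes. This is the order needed to tabulate $p$ on a grid of spacing $h$.

### 5.2 Dependence on the Dimension

**Proposition 5.2.** For $d\ge3$,
$$\kappa_d\le\frac1{\sqrt{2\pi d}}\sum_{k\ge1}\sqrt k\,\Big(1+\frac k4\Big)^{-(d+1)/2}.$$
As $d\to\infty$,
$$\kappa_d\sim\frac1{\sqrt{2\pi d}}\Big(\frac45\Big)^{(d+1)/2}.$$

*Proof.* Let $E_k=\{\xi\cdot W_k>|W_k|^2/2\}$. This is the event that $\xi$ is closer to $W_k$ than to $0$. Conditioning on $W_k$ gives
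$$\mathbb P(E_k)\le\mathbb Ee^{-|W_k|^2/8}=\Big(1+\frac k4\Big)^{-d/2}$$
and
$$b_k:=\mathbb E[\xi\cdot W_k;E_k]=\frac{\mathbb E\big[|W_k|e^{-|W_k|^2/8}\big]}{\sqrt{2\pi}}=\mathbb E|\xi|\,\sqrt{\frac k{2\pi}}\,\Big(1+\frac k4\Big)^{-(d+1)/2}.$$

Almost surely $0\le\xi\cdot\pi(T,\xi)\le\sum_k(\xi\cdot W_k)1_{E_k}$. Also $\pi(T,\xi)=W_1$ on $E_1\setminus\bigcup_{k\ge2}E_k$. By Hölder's inequality,
$$b_1-\|\xi\cdot W_1\|_{L^4}\Big(\sum_{k\ge2}\mathbb P(E_k)\Big)^{3/4}\le d\kappa_d\le\sum_{k\ge1}b_k.$$
Since $\mathbb E|\xi|\le\sqrt d$, the upper bound follows.

With absolute constants, $\sum_{k\ge2}(1+k/4)^{-d/2}=O((2/3)^{d/2})$ and $\|\xi\cdot W_1\|_{L^4}=O(\sqrt d)$. Because $(2/3)^{3/4}<4/5$, both sides of the last display are asymptotic to $b_1$. Finally $\mathbb E|\xi|\sim\sqrt d$. $\square$

*Remark.* The bound gives $\kappa_{10}<0.09$ and $\kappa_{20}<0.012$. In twenty dimensions, throughout $h^{-2}\ll N\ll h^{-20}$, the chain samples its target at a temperature above $80$.

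### 5.3 Removing the Bias

The bias depends on $x$ only through $p(x)$, and MTMC has evaluated $p$ at every sample. It can therefore be removed afterwards.

Let $\tilde p$ be the possibly unnormalised target. Define weights
$$w_n=\frac{h^d}{G(\hat\lambda\,\tilde p(X_n))},$$
where $\hat\lambda>0$ is the unique number for which $\sum_{n<N}w_n=1$.

**Corollary 5.3.** Let $d\ge3$, $h\to0$ and $Nh^2\to\infty$. For every continuous $f$, in probability,
$$\frac{\sum_{n<N}w_n\tilde p(X_n)f(X_n)}{\sum_{n<N}w_n\tilde p(X_n)}\to\int fp,\qquad\sum_{n<N}w_n\tilde p(X_n)\to\int\tilde p.$$

*Proof.* The weights do not depend on the normalisation of $\tilde p$, so we compute them with $\tilde p=p$. It suffices to show that $\sum w_nf(X_n)\to\int f\,dx$ for every continuous $f$. By passing to subsequences, we may assume that $Nh^d\to t\in[0,\infty]$.

Let $0<t<\infty$. For fixed $\lambda$, Theorem 4.5 gives
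$$h^d\sum_{n<N}\frac{f(X_n)}{G(\lambda p(X_n))}\to\int f\,\frac{G(\lambda_tp)}{G(\lambda p)}.$$
By equicontinuity, the convergence is locally uniform in $\lambda$. For $f=1$ the limit is strictly decreasing in $\lambda$ and equals $1$ at $\lambda_t$. Hence $\hat\lambda\to\lambda_t$ in probability, and the assertion follows.

For the remaining cases, note that $G(\hat\lambda\min p)\le Nh^d\le G(\hat\lambda\max p)$. So $\hat\lambda\to0$ if $t=0$, and $\hat\lambda\to\infty$ if $t=\infty$. The ratio $\Gamma(u)/u$ tends to $\kappa_d$ at zero and to $1$ at infinity. Therefore $G(\hat\lambda p)/G(\hat\lambda)$ converges uniformly to $p^{\kappa_d}$ in the first case and to $p$ in the second.

In both cases the weights sum to one and are proportional to $(1+o(1))/\mu_t(X_n)$, uniformly in $n$. Statement 3 of Theorem 4.5 completes the proof. $\square$

*Remark.* For $h^{-2}\ll N\ll h^{-d}$, this amounts to weighting each sample by $\tilde p^{\,1-\kappa_d}$. In the same range one may instead run MTMC on $\tilde p^{\,1/\kappa_d}$. By Theorem 4.5, the law of $X_N$ then converges to $p$.

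## 6 Discussion

We have computed the distribution that nearest neighbour MTMC samples at every stage of a run longer than the diffusive time scale. In dimension three and above, the chain has a long phase in which it looks stationary and its approximation looks accurate, although its law is wrong. The limit in this phase does not depend on the starting point. Agreement between several independent runs would therefore not reveal the bias.

Our results concern Gaussian proposals on the torus, in the limit $h\to0$ with $d$ and $p$ fixed. We give no error bound at a fixed $h$, and the limit $d\to\infty$ in Proposition 5.2 is taken after $h\to0$. An extension to $\mathbb R^d$ would need control of the tails over $h^{-d}$ iterations.

The authors of [1] ask how the approximation method should be chosen. For the nearest neighbour rule, the decisive quantity is the correlation $\kappa$ between the proposed step and the step that the approximation actually evaluates. It would be interesting to compute the corresponding response for other rules, such as inverse distance weighting. We expect it to equal one for stable rules that reproduce linear functions, but we have not proved this.
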